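\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\net}{\mathrm{net}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\title{Nearly Optimal Dynamic Mechanisms in Quasi-Polynomial Time for Patient Flexible Consumers and Correlated Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller receives durable goods of $k$ ordered varieties over $T$ time steps and sells them to unit-demand consumers, each of whom accepts the first few varieties. Consumers have independent private types consisting of a valuation in $[0,1]$, a flexibility level, an arrival time and a departure time. They cannot overstate their flexibility or their stay. The supply may be arbitrarily correlated across time and varieties, and is accessed through a conditional simulator. We give an algorithm that, on a market of size at most $n$, runs in time $\exp((\log n/\eps)^{O(1)})$ and with high probability yields an exactly Bayesian incentive compatible, interim individually rational mechanism whose expected revenue is at least $(1-\eps)$ times the optimum, minus $1/n$. The number of varieties is part of the input, and no hazard rate condition is needed. The core of the proof is the same guarantee for the online allocation of indivisible goods with nested compatibilities, when goods and requests form an arbitrary exogenous process given by such a simulator.
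\end{abstract}

\section{Introduction}\label{sec:intro}

A seller holds durable goods of several varieties, ordered from the most to the least widely acceptable, and receives more of them at random times. Buyers come and go. Each wants one good and accepts any variety up to a personal limit. Whenever a buyer can be served, the seller must weigh the payment on offer against the chance that a later buyer, who pays more or accepts less, will need the same good. The buyers' valuations, limits and schedules are known only to themselves.

Navabi and Nayyar \cite{nn20} found the revenue-maximizing mechanism for this market when every consumer stays for a single time step, supply is independent across time and varieties, and valuations obey a generalized monotone hazard rate condition. Their mechanism is read off from a dynamic program that records the stock of each of the $k$ varieties, so it has exponentially many states. They name patient consumers, and private arrival and departure times, as directions for further work. With patient consumers the state must also record everyone who is waiting. With correlated supply it may have to record the whole history. Can the seller come close to the optimal revenue without solving a program of that size?

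In this paper we show that it can. Let $n$ bound the size of the market and let valuations lie in $[0,1]$. Suppose that types are independent, that consumers cannot overstate their flexibility or their stay, and that the future of the market can be simulated given its past. Theorem~\ref{thm:mech} gives, with high probability and in time $\exp((\log n/\eps)^{O(1)})$, a Bayesian incentive compatible and individually rational mechanism with revenue at least $(1-\eps)\REV-1/n$, where $\REV$ is the optimal revenue. Since $n$ may be increased at will, the guarantee is purely multiplicative unless $\REV$ is smaller than every inverse quasi-polynomial. It therefore remains meaningful when goods are scarce or typical valuations are far below the largest one, where an error of $\eps T$ would exceed the entire revenue.

The mechanism rests on Theorem~\ref{thm:control}, which gives the same guarantee for the underlying allocation problem. That theorem needs a simulator and bounded values, but no independence or Markov assumption. Its main ingredient is a concave relaxation in which the horizon is split recursively, and each piece borrows from the enclosing piece only the goods it may use. We show that every nonanticipating point of this relaxation, feasible or not, can be rounded online to an allocation of whole goods. A violated constraint costs only in proportion to the goods of the piece in which it occurs. For this reason polylogarithmically many gradient steps suffice, and they can be carried out by nested simulation.

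Both applications discussed in \cite{nn20} call for this generality.

\textit{1. Leasing Spectrum:} Bands of different widths fall idle when the traffic of their owner is low. Traffic is persistent, so the supply of bands is correlated across time and widths.

\textit{2. Selling Computing Instances:} A batch job needs an instance of some minimum size and can wait until a deadline that only its owner knows.

\subsection{Prior Work}

\subsubsection{Mechanisms with Private Flexibility or Deadlines}
The static auction for flexible consumers is studied in \cite{nn18}. Pai and Vohra \cite{pv} treat a fixed stock of identical goods with private arrival and departure times, and Mierendorff \cite{mier} treats one good with private deadlines. Fiat et al.\ \cite{fedex} solve the problem of one buyer with a private valuation and deadline without regularity assumptions. These works describe the form of optimal mechanisms. We give no such description, but compute a nearly optimal mechanism in a market that combines their features.

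\subsubsection{Capacity Allocation with Upgrades}
Nested compatibilities appear in operations management as upgrading \cite{sz,ycz,hz}. That literature derives priority and rationing properties of optimal policies and proposes heuristics. We know of no earlier approximation scheme with a multiplicative guarantee for a growing number of varieties under random replenishment, even with independent arrivals and impatient consumers.

\subsubsection{Approximating the Optimal Online Policy}
For general weighted bipartite graphs, the optimal online matching policy is PSPACE-hard to approximate within some constant factor \cite{ppsw}. Polynomial-time schemes are known for laminar constraints of bounded depth and for production constraints \cite{anss}, and for laminar constraints with left-to-right arrivals \cite{dp}. These schemes are faster than ours, but they assume independent values and a supply that is known in advance.

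\subsubsection{Optimization from a Simulator}
Chen and Goldberg \cite{cg} approximate optimal stopping under arbitrary dependence by simulation of bounded nesting depth. Cetin, Chen and Goldberg \cite{ccg} and Zhang and Jaillet \cite{zj} run gradient methods on a whole scenario tree while evaluating only the entries that are needed. They obtain additive error $\eps T$ for packing linear programs and for convex multistage programs, respectively, and \cite{ccg} rounds the solution in several applications. We use their lazy evaluation. Applying it to the natural relaxation with divisible goods would not suffice here, since that relaxation has a constant gap (Section~\ref{sec:example}).

\subsubsection{Other Borrowed Tools}
Lemma~\ref{lem:labels} combines geometric grouping from bin packing \cite{kk} with the repeated merging of summaries used for quantiles \cite{mp}. The update in Lemma~\ref{lem:opt} is the Prod rule of \cite{cms}. Lemma~\ref{lem:reduce} follows the plan of Cai, Daskalakis and Weinberg \cite{cdw}, who reduce revenue maximization to approximate weighted allocation.

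\subsection{Notations}
We write $x^+=\max(x,0)$ and $\omega_{1:t}=(\omega_1,\dots,\omega_t)$. A stock is a multiset of elements of $\{1,\dots,k\}$. For multisets, $A(j)$ is the multiplicity of $j$, and $A+B$, $A-B$ and $A\subseteq B$ refer to multiplicities. We write $B\preceq A$ if there is an injection that maps each element of $B$ to an element of $A$ that is no larger. Thus $B\preceq A$ means that $A$ can stand in for $B$. A dyadic interval of level $h$ is a set $\{i2^h+1,\dots,(i+1)2^h\}$.

\section{Problem Formulation}\label{sec:form}

\subsection{The Market Process}
The seller observes an exogenous random sequence $\xi_1,\dots,\xi_T$, one term per time step. The history $\xi_{1:t}$ determines the multiset $X_t$ of varieties of the goods that arrive at time $t$. Goods can be stored or discarded for free.

There is a finite set of potential consumers. Consumer $i$ either \emph{registers} at a fixed time $t_i$ or never takes part, and $\xi_{1:t_i}$ determines which. The probability $\lambda_i$ that it registers is known. The law of $\xi_{1:T}$ is otherwise arbitrary.

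\subsection{Consumer Types}
A registered consumer $i$ has a private type $(\theta,\kappa)$. Its valuation $\theta$ lies in $\Theta=[\theta^{\min},\theta^{\max}]$, where $0\le\theta^{\min}<\theta^{\max}\le1$. Its class $\kappa=(b,a,d)$ lies in a known set $\mathcal K_i$ and consists of a flexibility level $b$, an arrival time $a$ and a departure time $d$, with $t_i\le a\le d\le T$. Its utility is $\theta$ if it receives a good of variety at most $b$ at a time in $[a,d]$, and zero otherwise, less its payment. We write $(b',a',d')\trianglelefteq(b,a,d)$ if $b'\le b$ and $a\le a'\le d'\le d$.

\begin{assum}\label{as:types}
\leavevmode
\begin{enumerate}[(i)]
\item The type of consumer $i$ has a known distribution $f_i$ and is independent of $\xi_{1:T}$ and of the other types. A consumer knows only its identity, its type and the fact that it has registered.
\item A consumer of class $\kappa$ makes one report $(\theta',\kappa')\in\Theta\times\mathcal K_i$ with $\kappa'\trianglelefteq\kappa$, at the reported arrival time.
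\end{enumerate}
\end{assum}

The model of \cite{nn20} is a special case. There, a random number $N_t$ of consumers arrive at time $t$ and observe $N_t$. Take potential consumers $(t,m,l)$ with $l\le m$, let $(t,m,l)$ register at time $t$ exactly when $N_t=m$, and allow only classes $(b,t,t)$. Fully private arrival times are obtained by registering everybody at time $1$.

\subsection{Mechanisms and Expected Revenue}
A mechanism sees the market history and the reports made so far, and it may randomize. It can give each consumer at most one good, consistent with the reported class, and it charges real-valued payments. Let $Q_{i\kappa}(\theta)$ and $P_{i\kappa}(\theta)$ be the probability of service and the expected payment of a registered consumer $i$ who reports $(\theta,\kappa)$ while the others are truthful. The mechanism is Bayesian incentive compatible (BIC) and individually rational (IR) if
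\begin{equation}\label{eq:bic}
\theta Q_{i\kappa}(\theta)-P_{i\kappa}(\theta)\ \ge\ \max\{0,\ \theta Q_{i\kappa'}(\theta')-P_{i\kappa'}(\theta')\}
\end{equation}
for all $i$, all $\theta,\theta'\in\Theta$ and all $\kappa'\trianglelefteq\kappa$ in $\mathcal K_i$. Let $\REV$ be the supremum of the expected revenue over all such mechanisms, with no limit on their computation.

\subsection{Access to the Instance}
\begin{assum}\label{as:sim}
A simulator, given any possible history $\xi_{1:t}$ with $t\ge0$, returns an independent draw of $\xi_{1:T}$ conditioned on that history. An integer $n\ge2$ bounds $T$, $k$, the number of potential consumers, the total number of goods and the time taken by a call to the simulator. The numbers $\theta^{\min}$, $\theta^{\max}$, $\lambda_i$, and the $f_i$-probability of a class together with a rational interval of valuations, are rational and computable in polynomial time.
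\end{assum}
Any larger integer can also serve as $n$. A coin with a given rational bias can be tossed in one step.

\section{Characterization of BIC and IR Mechanisms}\label{sec:menus}

Put $\Delta=(\theta^{\max}-\theta^{\min})/n^4$ and $\theta_s=\theta^{\min}+s\Delta$. Divide $\Theta$ into the cells $[\theta_s,\theta_{s+1})$, $0\le s<n^4$, the last of which is closed. A \emph{cell type} is a triple $c=(i,\kappa,s)$. Each consumer has at most $n^7$ cell types. We view a vector $q=(q_c)$ as a family of step functions $q_{i\kappa}$ on $\Theta$.

\begin{defn}
A \emph{menu} is a pair $(q,u)$ with $q_c\in[0,1]$ nondecreasing in $s$ and $u_{i\kappa}\ge0$, such that the functions
\[
U_{i\kappa}(\theta)=u_{i\kappa}+\int_{\theta^{\min}}^{\theta}q_{i\kappa}(x)\,dx
\]
satisfy $U_{i\kappa'}\le U_{i\kappa}$ whenever $\kappa'\trianglelefteq\kappa$. Its prices are $p_c=\theta_sq_c-U_{i\kappa}(\theta_s)$ and its revenue is $\Rev(q,u)=\sum_c\lambda_if_i(c)p_c$.
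\end{defn}

It suffices to impose the inequalities at the points $\theta_s$. Hence the menus form a polyhedron of polynomial size, which contains zero, and $\Rev$ is linear on it.

\begin{lemma}\label{lem:menu}
A mechanism whose service probabilities and expected payments are the $q_c$ and $p_c$ of a menu is BIC and IR.
\end{lemma}
\begin{proof}
The function $U_{i\kappa}$ is convex and equals $\theta q_c-p_c$ on the cell of $c=(i,\kappa,s)$. A truthful report therefore yields $U_{i\kappa}(\theta)\ge0$. Any report in a class $\kappa'\trianglelefteq\kappa$ yields at most $U_{i\kappa'}(\theta)\le U_{i\kappa}(\theta)$.
\end{proof}

Let $\rk(b,a,d)=b+d-a\le 2n$. Every permitted misreport of the class lowers this number by at least one. A small bonus proportional to it repairs small errors in the service probabilities.

\begin{lemma}\label{lem:perturb}
Let $U^\circ_{i\kappa}(\theta)=u^\circ_{i\kappa}+\int_{\theta^{\min}}^\theta Q_{i\kappa}$, where $u^\circ\ge0$ and $U^\circ_{i\kappa'}\le U^\circ_{i\kappa}$ for $\kappa'\trianglelefteq\kappa$. Let $q_c\in[0,1]$ be nondecreasing in $s$, with $\int_\Theta|q_{i\kappa}-Q_{i\kappa}|\le\alpha$ for all $i,\kappa$. Put $u_{i\kappa}=u^\circ_{i\kappa}+2\alpha\,\rk(\kappa)$. Then $(q,u)$ is a menu and $U\le U^\circ+5n\alpha$.
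\end{lemma}
\begin{proof}
The function $U_{i\kappa}$ is within $\alpha$ of $U^\circ_{i\kappa}+2\alpha\,\rk(\kappa)$. Both claims follow.
\end{proof}

\section{From Revenue Maximization to Stochastic Control}\label{sec:reduce}

An instance of the \emph{nested allocation problem} is an exogenous random sequence $\omega=\omega_{1:T}$ with a simulator as in Assumption~\ref{as:sim}. The history $\omega_{1:t}$ determines a multiset $X_t$ of new goods and a list of \emph{requests}. A request has a flexibility $b$ and a value in $[0,1]$. After seeing $\omega_{1:t}$, a policy may give each request of time $t$ one unallocated good of variety at most $b$ that has already arrived, and it then earns the value of the request. Other requests are lost. Let $\OPT$ be the largest expected earnings of a policy. The size parameter $n\ge 2$ bounds $T$, $k$, the numbers of goods and requests, and the time of a simulator call.

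The history may carry any information about the future. In particular, a patient consumer is a request at its departure time that is announced at its arrival time.

An \emph{$\eps$-solver} is a randomized algorithm that, given $n$ and the simulator, executes a policy with expected earnings at least $(1-\eps)\OPT-1/n$.

\begin{lemma}\label{lem:reduce}
Under Assumptions~\ref{as:types} and~\ref{as:sim}, a mechanism can be constructed and operated using $n^{O(1)}$ runs of an $\eps$-solver on instances of size $n^{O(1)}$, and polynomial additional time. With probability at least $1-2^{-n}$ over the construction, it is BIC and IR and has expected revenue at least $(1-\eps)\REV-1/n$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:reduce}.\end{proof}

\section{Solution to the Stochastic Control Problem}\label{sec:control}

Fix a rational $\eps\in(0,1/2]$. Add empty time steps so that $T=2^H$ with $H=\lceil\log_2n\rceil$.

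\subsection{The Stake of a Good}
For a realized path $\omega$, let $m_t(j)$ be the largest value of a request that has flexibility at least $j$ and occurs at time $t$ or later. Put $m_t(j)=0$ if there is none. We call $m_t(j)$ the \emph{stake} of variety $j$ at time $t$. It bounds what such a good can still earn, and it is nonincreasing in $t$ and $j$. It depends on the future, so a policy does not observe it. Define
\[
m_t(A)=\sum_{j\in A}m_t(j),\qquad M=\sum_{t=1}^Tm_t(X_t)\le n .
\]
If $B\preceq A$ and $t'\ge t$, then $m_{t'}(B)\le m_t(A)$.

The total stake $M$ can be far larger than $\OPT$, because one valuable request may be compatible with many goods. Such requests can be served from a small random reserve. Put $L=\lceil\log_2(2n^2)\rceil$ and $C=\lceil L/\eps^2\rceil$.

\begin{lemma}\label{lem:stake}
There is a polynomial-time online randomized rule that removes some goods and requests, and earns an expected amount $V_0$ using only the removed ones. The remaining \emph{residual instance} has a polynomial-time simulator. Its optimum $\OPT'$ and its total stake $M$ satisfy
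\[
V_0+\OPT'\ge(1-\eps)\OPT-\frac1{2n},\qquad \E M\le4CL\cdot\OPT .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:stake}.\end{proof}

From now on $\omega$, $X_t$, $m_t$ and $M$ refer to the residual instance.

\subsection{Stocks with Few Varieties}
A policy may treat a good as if it were of a less widely acceptable variety. Formally, each stored good has a \emph{label}, which starts as its variety and never decreases. A request of flexibility $b$ may receive only a good with label at most $b$. A good is \emph{touched} at a time step if it is allocated, relabeled or discarded then. Put
\[
F=\lceil (H+1)/\eps\rceil,\qquad R=(H+1)(1+FH)=O(\eps^{-1}\log^3n).
\]
Let $\mathcal A$ be the family of multisets with at most $n$ elements and at most $R$ distinct ones. Then $|\mathcal A|\le(n^2+1)^R$.

\begin{lemma}\label{lem:labels}
Some deterministic policy with labels earns at least $(1-\eps)\OPT'$ in expectation and has the following properties. The multiset $S_t$ of labels carried into time $t$ belongs to $\mathcal A$ for $1\le t\le T+1$. Each good is touched at no more than $H+2$ time steps.
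\end{lemma}
\begin{proof}See Appendix~\ref{app:labels}.\end{proof}

This disposes of the stock, but not of the exponentially many histories. The next two subsections deal with those.

For $B\preceq A+X_t$, let $r_t(A,B)$ be the largest total value of a set $J$ of requests of time $t$ with $B+b(J)\preceq A+X_t$, where $b(J)$ is the multiset of their flexibilities. It is found by one maximum-weight matching computation, and $r_t(A,B)\le m_t(A+X_t)$.

\subsection{A Recursive Relaxation}
We describe a policy as a nested system of \emph{calls}. A call borrows part of its parent's stock, manages it together with the new goods for some time, and hands back what is left.

\begin{defn}\label{def:call}
Fix $\omega$. A call $\pi$ has a level $h\in\{0,\dots,H\}$, a start $t_\pi$ and an input $A_\pi\in\mathcal A$. Let $I_\pi$ be the dyadic interval of level $h$ that contains $t_\pi$. The root call has level $H$, start $1$ and empty input.
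\begin{enumerate}[(i)]
\item The \emph{positions} of $\pi$ are the initial position $(t_\pi,A_\pi)$ and all pairs $(t,B)$ with $t_\pi<t\le1+\max I_\pi$, $B\in\mathcal A$ and $B\preceq A_\pi+X_{t_\pi}+\dots+X_{t-1}$.
\item If $h\ge1$, each position $(t,B)$ with $t\in I_\pi$ and each $A\subseteq B$ define a \emph{child} $\pi'=(\pi,t,B,A)$. It has level $h-1$, start $t$ and input $A$.
\item A \emph{return} of this child is a non-initial position $(t',A')$ of $\pi'$ with $B-A+A'\in\mathcal A$. It \emph{leads to} $(t',B-A+A')$, which is a position of $\pi$. The root has no returns.
\end{enumerate}
The stake of $\pi$ is
\[
W(\pi)=m_{t_\pi}(A_\pi)+\sum_{t=t_\pi}^{\max I_\pi}m_t(X_t).
\]
\end{defn}

The stake of a child is at most that of its parent, and the root has stake $M$. A call may return before its interval ends, so that its parent can start a new call with a larger input.

We introduce variables in $[0,1]$. Each non-root call has a variable $z(\pi)$, the planned probability of making it, and $z(\mathrm{root})=1$. Each return has a variable $y(\pi,t,B)$, the planned probability of making $\pi$ and ending it in that way. The \emph{date} of $z(\pi)$ is $t_\pi$. The date of $y(\pi,t,B)$ is $t$ if $\pi$ has positive level, and $t_\pi$ if it has level $0$. We read $\omega_{1:T+1}$ as $\omega_{1:T}$.

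A call is named by at most $H$ triples $(t,B,A)$. Hence the variables of all paths $\omega$ can be indexed by one set $\mathcal E$ with $\log|\mathcal E|=O(H^2R)$. Whether a variable exists on a path is decided by the history up to its date, and variables that do not exist are ignored. A \emph{plan} $x=(z,y)$ assigns to each variable a function of the history up to its date.

Each call $\pi$ has an acyclic flow graph $\mathcal G_\pi$. Its vertices are the positions of $\pi$, the children of $\pi$, and one \emph{terminal} for each return of $\pi$. Its flows are as follows.
\begin{itemize}
\item The initial position receives $z(\pi)$ from outside.
\item A child $\pi'=(\pi,t,B,A)$ receives $z(\pi')$ from the position $(t,B)$.
\item A child $\pi'$ sends $y(\pi',t',A')$ to the position to which that return leads.
\item A position $(t,B)$ that is a return of $\pi$ sends $y(\pi,t,B)$ to its terminal.
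\end{itemize}
Flow conservation is not imposed. Instead we measure the flow that is created from nothing,
\[
D(\pi)=\sum_{v\in\mathcal G_\pi}\big(\out(v)-\inn(v)\big)^+,
\]
and for $\delta\in(0,1/2]$ define the concave function
\begin{equation}\label{eq:psi}
\Psi(x,\omega)=\sum_{\pi\text{ of level }0}\ \sum_{B}r_{t_\pi}(A_\pi,B)\,y(\pi,t_\pi+1,B)-\sum_\pi W(\pi)\Big(2\delta z(\pi)+\frac3\delta D(\pi)\Big).
\end{equation}

If $e$ is the variable $z(\pi)$ or $y(\pi,t,B)$, let $W_e$ be the stake of the parent of $\pi$. Put $W_e=0$ on paths where $e$ does not exist. Also put
\[
\nu=1+(H+1)^2R,\qquad\Lambda=1+4\nu H(2H+5).
\]
The next two lemmas say that the relaxation contains a good plan of small total weight, and that it never overstates what can be earned.

\begin{lemma}\label{lem:witness}
There is a $\{0,1\}$-valued plan $x^*$ with $\sum_eW_ex^*_e\le\Lambda M$ on every path and
\[
\E\Psi(x^*,\omega)\ge(1-\eps)\OPT'-2\delta\Lambda\,\E M .
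\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:witness}.\end{proof}

\begin{lemma}\label{lem:round}
For every plan $x$ there is a randomized policy whose expected earnings on each path $\omega$ are at least $\Psi(x,\omega)$. At time $t$ it reads only $\omega_{1:t}$ and the variables dated $t$ or earlier. It runs in time polynomial in $n$, $|\mathcal E|$ and the length of the numbers it reads.
\end{lemma}
\begin{proof}See Appendix~\ref{app:round}.\end{proof}

\subsection{Optimization by Nested Simulation}
The slope of $\Psi$ in the variable $e$ is $O(W_e/\delta)$, however large the rest of the market is. We can therefore give each variable its own step size and obtain an error proportional to the weight of $x^*$.

\begin{lemma}\label{lem:opt}
There is a random plan $\bar x$, independent of $\omega$, with
\[
\E\Psi(\bar x,\omega)\ge\E\Psi(x^*,\omega)-2\delta\Lambda\,\E M-\frac1{2n}.
\]
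Its values along the realized path can be computed online from the simulator in time $\exp\big((\log(n|\mathcal E|)/\delta)^{O(1)}\big)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:opt}.\end{proof}

\begin{theorem}\label{thm:control}
For every $\eps\in(0,1/2]$ and every instance of the nested allocation problem of size at most $n$, with values in $[0,1]$ and a conditional simulator, a randomized policy with expected earnings at least $(1-\eps)\OPT-1/n$ can be executed in time $\exp((\log n/\eps)^{O(1)})$.
\end{theorem}
\begin{proof}
Apply the rule of Lemma~\ref{lem:stake} and take $\delta=\eps/(16\Lambda CL)$. On the residual instance, compute the plan of Lemma~\ref{lem:opt} and round it by Lemma~\ref{lem:round}. By Lemma~\ref{lem:witness}, the expected earnings are at least
\[
V_0+(1-\eps)\OPT'-4\delta\Lambda\,\E M-\frac1{2n}\ \ge\ (1-\eps)^2\OPT-\eps\,\OPT-\frac1n\ \ge\ (1-3\eps)\OPT-\frac1n .
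\]
Both $1/\delta$ and $\log|\mathcal E|$ are polynomial in $\log n$ and $1/\eps$. To finish, replace $\eps$ by $1/\lceil3/\eps\rceil$.
\end{proof}

\section{The Nearly Optimal Mechanism}\label{sec:mech}

\begin{theorem}\label{thm:mech}
Suppose that Assumptions~\ref{as:types} and~\ref{as:sim} hold, and let $\eps\in(0,1/2]$. A mechanism can be constructed and operated in time $\exp((\log n/\eps)^{O(1)})$ such that, with probability at least $1-2^{-n}$ over the construction, it satisfies \eqref{eq:bic} exactly and has expected revenue at least
\[
(1-\eps)\REV-\frac1n .
\]
\end{theorem}
\begin{proof}
Use Theorem~\ref{thm:control} as the solver in Lemma~\ref{lem:reduce}.
\end{proof}

The mechanism draws one of polynomially many weightings of the cell types and runs the policy of Theorem~\ref{thm:control} with those weights as values. A selected consumer is served at its reported departure time, with a probability that depends only on its own report. Payments are computed from independent simulations.

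\begin{remark}
If a bound $\REV\ge\rho>0$ is known, taking $n\ge1/(\eps\rho)$ gives revenue at least $(1-2\eps)\REV$. The guarantees in \eqref{eq:bic} are interim ones, as in \cite{nn20}. Realized payments are random and may be negative.
\end{remark}

\subsection{Example}\label{sec:example}
The following instance shows why the relaxation works with distributions over stocks and not with divisible goods. There is one good of each of the varieties $1,2,3$. At time $1$ there are three requests, with flexibilities $1,2,3$, and we aim to serve each with probability $1/2$. At time $2$ one of three equally likely scenarios is revealed. Target probabilities of service are given in brackets.
\begin{enumerate}[(a)]
\item There is a request of flexibility $2$ [$1$].
\item There are requests of flexibility $3$ [$1$] and of flexibility $1$ [$1/2$].
\item There is a request of flexibility $2$ [$1/2$]. At time $3$ a fair coin produces either a request of flexibility $1$ [$1/2$] or a request of flexibility $3$ [$1$].
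\end{enumerate}
With divisible goods, all targets are met by keeping half of each good after time $1$.

Suppose that a policy meets them with whole goods, and let $S$ be its stock after time $1$. The targets at time $1$ give $\Pr[1\in S]\le1/2$, $\E|S\cap\{1,2\}|\le1$ and $\E|S|\le3/2$. Scenario (a) forces $|S\cap\{1,2\}|=1$. Scenario (b) then forces $S=\{1,3\}$ with probability $1/2$, so $S=\{2\}$ otherwise. In scenario (c), the targets at time $3$ require keeping good $1$ in the first case and good $2$ in the second. The request at time $2$ is thus never served, a contradiction.

The attainable service probabilities form a downward closed polytope. By separation, there are nonnegative values for which the optimum with divisible goods exceeds $\OPT$ by a fixed factor greater than one.

\section{Conclusion}
We considered a market with many nested varieties, correlated supply given by a simulator, and independent consumers with private valuations, flexibility levels, arrival times and departure times. When flexibility and presence cannot be overstated, the optimal revenue can be approached within a factor $1-\eps$ and an additive $1/n$ in quasi-polynomial time. The exponent in the running time is large, and we do not propose the method for practical use.

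We do not know whether polynomial time suffices for this guarantee, even in the model of \cite{nn20}. Our results also leave open the cases of consumers who need a bundle of goods and of consumers who can overstate their flexibility.

\appendices

\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}
We may assume $n\ge51$. Put $\gamma=n^{-8}$. A consumer with $\lambda_i<n^{-3}$ will never be served or charged. By IR, such consumers contribute at most $n^{-2}$ to the revenue of any BIC and IR mechanism. Below, vectors are indexed by the cell types of the other consumers.

\textbf{Step 1: A benchmark menu.}
Take a BIC and IR mechanism with revenue at least $\REV-n^{-2}$. By Myerson's argument \cite{myerson} within each class, $Q_{i\kappa}$ is nondecreasing and the truthful utility has the form $U^\circ_{i\kappa}(\theta)=u^\circ_{i\kappa}+\int_{\theta^{\min}}^\theta Q_{i\kappa}$ with $u^\circ\ge0$. Taking $\theta'=\theta$ in \eqref{eq:bic} shows that $U^\circ$ is monotone in the class.

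Let $q^*_c$ be the conditional mean of $Q_{i\kappa}$ on the cell under $f_i$, or $Q_{i\kappa}(\theta_s)$ if $f_i(c)=0$. Then $q^*$ is nondecreasing in $s$. On each cell $|q^*-Q|$ is at most the oscillation of $Q$, so $\int|q^*_{i\kappa}-Q_{i\kappa}|\le\Delta$. Lemma~\ref{lem:perturb} gives a menu $(q^*,u^*)$. Its price at a valuation $\theta$ is $\theta q^*-U(\theta)$, and $\E[\theta q^*]\ge\E[\theta Q]-\Delta$. The loss per consumer is therefore at most $6n\Delta$, and
\begin{equation}\label{eq:bench}
\Rev(q^*,u^*)\ge\REV-8n^{-2}.
\end{equation}

\textbf{Step 2: Weighted allocation.}
Let $\tilde f_i$ draw a cell type from $f_i$ with probability $1-n^{-9}$, and uniformly otherwise. Then $\tilde p_c:=\lambda_i\tilde f_i(c)\ge n^{-19}$.

Consider policies that observe the market and the reported cell types, and serve consumers only at their departure times. The \emph{service vector} $\sigma$ of such a policy lists the probabilities that a registered consumer reporting $c$ is served, when the other cell types are drawn from $\tilde f$. Replacing $\tilde f$ by $f$ changes each coordinate by at most $n\cdot n^{-9}=\gamma$.

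One such policy draws a valuation within each reported cell from the conditional law of $f_i$ (or takes $\theta_s$ in a null cell), runs the benchmark mechanism, and delays each delivery until departure. Its service vector is at least $q^*-\gamma$.

Let $\mu$ be a probability vector on cell types. Turn a report $c$ into a request at its departure time with value $n^{-19}\mu_c/\tilde p_c\le1$. A policy then earns $n^{-19}\mu\cdot\sigma$. This is a nested allocation problem. To simulate it after time $t$, continue the market process and draw the cell type of each registered consumer who has not yet reported from $\tilde f_i$ conditioned on $a>t$. The solver, with a polynomial size parameter of at least $n^{27}$, gives a policy with
\begin{equation}\label{eq:oracle}
\mu\cdot\sigma\ge(1-\eps)\,\mu\cdot q^*-2\gamma .
\end{equation}

An unbiased estimate of $\sigma_c$ is obtained as follows. Simulate the market and the cell types, overwrite the cell type of $i$ with $c$, and run the policy. Record $1/\lambda_i$ if $i$ registers and is served, and $0$ otherwise. These records are at most $n^3$. By Hoeffding's inequality, polynomially many runs make all the estimates in Step 3 accurate to $\gamma$ with probability at least $1-2^{-n}$. We clip the estimates to $[0,1]$ and assume this event from now on.

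\textbf{Step 3: Mixing policies.}
Do the following for each $\rho\in\{0,n^{-2},2n^{-2},\dots,n\}$ such that some menu has revenue at least $\rho$. Start with the uniform vector $\mu^1$, and perform $\bar r=\lceil8\gamma^{-2}\ln n\rceil$ rounds. In round $r$:
\begin{itemize}
\item find by linear programming a menu $(q^r,u^r)$ that minimizes $\mu^r\cdot q$ subject to $\Rev\ge\rho$;
\item take the policy of Step 2 for $\mu^r$ and an estimate $\hat\sigma^r$ of its service vector;
\item put $g^r=(1-\eps)q^r-\hat\sigma^r$ and let $\mu^{r+1}_c$ be proportional to $\mu^r_c(1+\gamma g^r_c)$.
\end{itemize}
There are at most $n^8$ coordinates and $|g^r_c|\le1$. The multiplicative weights bound \cite{ahk} states that for every $c$,
\[
\sum_rg^r_c\le\sum_r\mu^r\cdot g^r+\gamma\bar r+\frac{\ln n^8}{\gamma}.
\]
If $\rho\le\Rev(q^*,u^*)$, then $\mu^r\cdot q^r\le\mu^r\cdot q^*$, so $\mu^r\cdot g^r\le3\gamma$ by \eqref{eq:oracle}. The averages $\bar q,\bar u,\hat\sigma$ over the rounds then satisfy
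\begin{equation}\label{eq:test}
(1-\eps)\bar q_c\le\hat\sigma_c+5\gamma\qquad\text{for all }c .
\end{equation}
For $\rho=0$ we have $\bar q=0$, so \eqref{eq:test} holds trivially. Keep the largest $\rho$ for which \eqref{eq:test} holds. By \eqref{eq:bench}, the menu $(\bar q,\bar u)$ has revenue at least $\REV-9n^{-2}$.

The mechanism runs one of the corresponding $\bar r$ policies, chosen uniformly at random. Let $\sigma^\circ$ be the service vector of this mixture under the true distributions $f$. Then $|\sigma^\circ_c-\hat\sigma_c|\le2\gamma$.

\textbf{Step 4: Exact incentives.}
For $c=(i,\kappa,s)$ put
\[
q^\flat_c=\big((1-\eps)\bar q_c-5\gamma(n^4-s)\big)^+\le\hat\sigma_c .
\]
When the policy selects a consumer who reported $c$, deliver the good with probability $q^\flat_c/\hat\sigma_c$ (zero if $q^\flat_c=0$), and discard it otherwise. The true service probability $q'_c$ is then a known multiple of $\sigma^\circ_c$. It is within $2\gamma$ of $q^\flat_c$ and vanishes when $q^\flat_c$ does. A positive entry of $q^\flat$ is exceeded by the entry of the next cell by at least $5\gamma$. Hence $q'$ is nondecreasing in $s$.

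Moreover $|q'_c-(1-\eps)\bar q_c|\le\alpha:=7n^{-4}$. By Lemma~\ref{lem:perturb}, the known numbers $u'_{i\kappa}=(1-\eps)\bar u_{i\kappa}+2\alpha\,\rk(\kappa)$ make $(q',u')$ a menu. Its prices are lower than those of $(1-\eps)(\bar q,\bar u)$ by at most $6n\alpha$. Thus
\[
\Rev(q',u')\ge(1-\eps)\REV-51n^{-2}\ge(1-\eps)\REV-1/n .
\]
Each price of this menu is an affine function of $\sigma^\circ$ with known coefficients. Charge the value of that function at a fresh unbiased estimate of $\sigma^\circ$, obtained as in Step 2 with $f$ in place of $\tilde f$ and without clipping. The expected payments equal the menu prices exactly, and Lemma~\ref{lem:menu} completes the proof.

\section{Proof of Lemma~\ref{lem:stake}}\label{app:stake}
Remove the requests of value at most $2^{-L}$. Together they are worth at most $1/(2n)$. The remaining requests fall into \emph{bands} $l=1,\dots,L$, where band $l$ has values in $(2^{-l},2^{1-l}]$. Call a good \emph{compatible} with a request if it arrives no later than the request and has an acceptable variety, whether or not it has been allocated.

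Let $\chi_l$ be the size of a maximum matching between the requests of band $l$ and compatible goods. Serving band $l$ greedily produces a maximal matching, which has size at least $\chi_l/2$. Therefore
\begin{equation}\label{eq:greedy}
2^{1-l}\,\E\chi_l\le4\,\OPT .
\end{equation}

Process the requests in order of time. A request of band $l$ looks at the compatible goods that do not yet carry the mark $l$. If there are at least $C$, it puts the mark $l$ on the first $C$ of them and is called \emph{easy}. Otherwise it marks all of them and is called \emph{hard}. Requests that place a mark can be matched to distinct goods, so at most $C\chi_l$ goods ever carry the mark $l$.

Independently of the marks, each arriving good is reserved for band $l$ with probability $\eps/L$ for each $l$, and is left unreserved with probability $1-\eps$. An easy request is served if one of the $C$ goods it marked is reserved for its band. No other request can claim that good. The probability of service is at least $1-e^{-\eps C/L}\ge1-\eps$.

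The residual instance consists of the unreserved goods and the hard requests, with the reservation coins added to the history. It can be simulated using the original simulator. One policy for it imitates an optimal policy of the original instance, making only the allocations of unreserved goods to hard requests. This earns a $(1-\eps)$ fraction of what the optimal policy earns from hard requests. Together with the easy requests, this proves the first inequality.

Suppose that a good of variety $j$ arrives at time $t$ and that, in the residual instance, $m_t(j)$ is the value of a request of band $l$. That request is hard and compatible with the good, so the good carries the mark $l$ once the request has been processed. Hence $M\le\sum_l2^{1-l}C\chi_l$, and \eqref{eq:greedy} gives the second inequality.

\section{Proof of Lemma~\ref{lem:labels}}\label{app:labels}
Define \emph{grid ranks} by $i_1=1$ and $i_{r+1}=i_r+\lfloor i_r/F\rfloor+1$. Since $i_{r+1}>(1+1/F)i_r$ and $(1+1/F)^F\ge2$, at most $1+FH$ grid ranks are at most $n$. If $\psi(i)$ is the largest grid rank not exceeding $i$, then
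\begin{equation}\label{eq:grid}
i-\lfloor i/F\rfloor\le\psi(i)\le i .
\end{equation}

Run a deterministic optimal policy on a virtual copy of the goods. Each virtual good in stock is either dead or alive. A live one has its own \emph{proxy}, a real good whose label is at most the variety of the virtual good. New goods are alive and are their own proxies. When the virtual policy allocates a live good, we allocate its proxy.

At the end of time $t$, let $I$ be the longest dyadic interval ending at $t$. We \emph{compress} $I$ as follows. Sort the live virtual goods in stock that arrived during $I$, so that their varieties are $j_1\le j_2\le\cdots$. Choose a residue modulo $F$ uniformly at random and kill the goods whose ranks have that residue.

If rank $i$ survives, let $i'$ be its rank among the survivors. Give it the former proxy of rank $i'$, with the new label $j_{\psi(i)}$. At least $\lfloor i/F\rfloor$ smaller ranks were killed, so $i'\le\psi(i)\le i$ by \eqref{eq:grid}. The old label was at most $j_{i'}$. Hence the label does not decrease, and the new one is at most $j_i$. Distinct survivors receive distinct proxies, and unused proxies are discarded.

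Any interval that was compressed earlier and meets $I$ lies inside $I$. By induction, the real goods involved in compressing $I$ are therefore exactly those in stock that arrived during $I$. So each good, real or virtual, takes part in at most $H+1$ compressions, and a real good is touched at no more than $H+2$ time steps.

The binary expansion of $t$ splits $\{1,\dots,t\}$ into at most $H+1$ maximal dyadic intervals. Each was compressed at its end, and its goods have not been relabeled since. Each thus contributes at most $1+FH$ distinct labels, and $S_{t+1}\in\mathcal A$.

Given $\omega$, the virtual policy does not depend on the residues. Each good it allocates is alive with probability at least $1-(H+1)/F\ge1-\eps$. Finally, fix a sequence of residues for which the expected earnings are at least their average.

\section{Proof of Lemma~\ref{lem:witness}}\label{app:witness}
We encode the policy of Lemma~\ref{lem:labels}. Let $J_t$ be the set of requests it serves at time $t$, and let $Y_t\subseteq S_t$ consist of the labels of the carried goods that are not touched at time $t$. For every $Z\subseteq Y_t$ we have $Z\subseteq S_{t+1}$ and
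\begin{equation}\label{eq:freeze}
(S_{t+1}-Z)+b(J_t)\preceq(S_t-Z)+X_t .
\end{equation}

\textbf{Step 1: What an interval leaves unborrowed.}
Let $I$ be a dyadic interval with first element $s$, and let $t\in I$. Let $c(j)$ count the goods that had label $j$ in $S_s$ and are touched during $s,\dots,t$. Round $c(j)$ up to a power of two, leaving zero unchanged, to get $\hat c(j)\le2c(j)$. Define the multiset $Z_I(t)$ by
\[
Z_I(t)(j)=\big(S_s(j)-\hat c(j)\big)^+ .
\]
It is determined by $\omega_{1:t}$ and is contained in $Y_u$ for $s\le u\le t$. As $t$ runs through $I$, it changes at most $(H+1)R$ times.

Let $I^h(t)$ be the dyadic interval of level $h$ that contains $t$. Let $Z^h(t)$ be the coordinatewise maximum of $Z_I(t)$ over all dyadic $I\supseteq I^h(t)$ within the horizon. Since $S_1$ is empty,
\[
\emptyset=Z^H(t)\subseteq\dots\subseteq Z^0(t)\subseteq Y_t .
\]

\textbf{Step 2: The calls.}
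Open a call of level $h$ at time $t$ if $t$ is the first element of $I^h(t)$, or if $Z_I(t)\ne Z_I(t-1)$ for some $I\supseteq I^h(t)$. Its input is $S_t-Z^h(t)$. The root is opened only at time $1$. An opening at one level is accompanied by openings at all lower levels, and $Z^h$ is constant during a call of level $h$.

A non-root call opened at time $t$ is a child of the current call of level $h+1$, made from the position $(t,S_t-Z^{h+1}(t))$. Let $t'$ be the next opening time at level $h$, or $T+1$ if there is none. The call returns $(t',S_{t'}-Z^h(t))$, which leads to $(t',S_{t'}-Z^{h+1}(t))$. These are positions and returns in the sense of Definition~\ref{def:call}, by \eqref{eq:freeze} and because $\mathcal A$ is closed under taking submultisets.

Let $x^*$ be the indicator of these calls and returns. Each variable is determined by the history up to its date, so $x^*$ is a plan. In the graph of an opened call its flow is one path from the initial position, and in all other graphs it is zero. Thus every $D(\pi)$ vanishes. By \eqref{eq:freeze}, the first sum in \eqref{eq:psi} is at least the earnings of the policy.

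\textbf{Step 3: The weight.}
For a good $g$ of variety $j$ that arrives at time $t$, write $m_g=m_t(j)$. For $I$ with first element $s$, put
\[
w(I)=2\sum_{g\text{ in }S_s\text{ touched during }I}m_g+\sum_{u\in I}m_u(X_u).
\]
Let $\pi$ be opened at time $t$ with $I_\pi=I$. Applying \eqref{eq:freeze} with $Z=Z_I(t)$ at the times $s,\dots,t-1$ gives
\[
A_\pi\subseteq S_t-Z_I(t)\preceq\big(S_s-Z_I(t)\big)+X_s+\dots+X_{t-1}.
\]
The multiset $S_s-Z_I(t)$ has at most $2c(j)$ copies of $j$, and every good with label $j$ in $S_s$ has $m_g\ge m_s(j)$. Hence $W(\pi)\le w(I)$.

A good is touched during at most $H+2$ intervals of any one level. So the numbers $w(I)$ of one level sum to at most $(2H+5)M$. At most $\nu$ opened calls have a given interval, and therefore at most $2\nu$ have a parent with a given interval. Each opened non-root call has two nonzero variables. It follows that
\[
\sum_eW_ex^*_e\le4\nu H(2H+5)M=(\Lambda-1)M .
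\]
Including the root, $\sum_\pi W(\pi)z^*(\pi)\le\Lambda M$. Substituting in \eqref{eq:psi} and taking expectations proves the lemma.

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
Fix $x$ and $\omega$. All probabilities below refer to the coins of the policy. The idea is to make each call return with the probabilities that its parent expects, whatever went wrong inside it. Errors then cannot spread to calls with larger stakes.

\textbf{Step 1: A random walk.}
Consider a vertex $v$ of $\mathcal G_\pi$. List its outgoing edges by date, breaking ties in a fixed order, and let $x_1,x_2,\dots$ be their flows. Define the truncated flows
\[
\hat x_i=\min\{\inn(v),x_1+\dots+x_i\}-\min\{\inn(v),x_1+\dots+x_{i-1}\}.
\]
Then $0\le\hat x_i\le x_i$ and $\sum_i(x_i-\hat x_i)=(\out(v)-\inn(v))^+$. The \emph{walk} on $\mathcal G_\pi$ leaves $v$ along edge $i$ with probability $\hat x_i/\inn(v)$ and stops with the remaining probability. It stops surely if $\inn(v)=0$.

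Let $\phi(v)$ be $z(\pi)$ times the probability that the walk from the initial position visits $v$. Let $\beta(v)$ be the sum of $x_e-\hat x_e$ over the edges entering $v$, so that $\sum_v\beta(v)=D(\pi)$. If $p(u,v)$ denotes the transition probability, then
\[
\inn(v)-\phi(v)=\beta(v)+\sum_u\big(\inn(u)-\phi(u)\big)p(u,v).
\]
The graph is acyclic, so this system has the unique solution
\begin{equation}\label{eq:deficit}
\inn(v)-\phi(v)=\sum_u\beta(u)\Pr[\text{the walk from $u$ visits $v$}].
\end{equation}

Number the returns of $\pi$ in the order in which they were listed as edges leaving $\pi$ in the graph of its parent. Let $y_i$ be their flows and $\hat y_i$ their truncations in that graph. Let $\phi_i$ be the value of $\phi$ at the $i$th terminal of $\mathcal G_\pi$. A walk visits at most one terminal, so \eqref{eq:deficit} gives
\begin{equation}\label{eq:exit}
\phi_i\le y_i,\qquad\sum_i(y_i-\phi_i)\le D(\pi).
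\end{equation}

\textbf{Step 2: Running a call.}
The policy handles labeled \emph{tokens}. A token is either \emph{backed} by its own real good, of variety at most its label, or \emph{unbacked}. New goods give backed tokens. A request that receives an unbacked token is not served. No decision depends on which tokens are backed.

For each call with $z=z(\pi)>0$ we define a \emph{run}, by induction on the level. It starts with tokens labeled $A_\pi$, uses fresh coins, and satisfies
\begin{equation}\label{eq:spec}
\Pr[\text{the run ends with return }i]=\hat y_i/z .
\end{equation}
With the remaining probability it never returns. A run that ends with $(t,B)$ hands back tokens labeled $B$ at the start of time $t$.

A run of level $0$ draws its return $(t_\pi+1,B)$ according to \eqref{eq:spec}. It takes a set $J$ attaining $r_{t_\pi}(A_\pi,B)$ and uses the injection behind $B+b(J)\preceq A_\pi+X_{t_\pi}$ to give tokens to $J$ and to relabel other tokens as $B$. If no return is drawn, it does nothing.

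A run of positive level starts \emph{idle} with probability $\delta$ and \emph{active} otherwise. An active run follows the walk on $\mathcal G_\pi$. At a child it lends out the input tokens and runs that child, which by \eqref{eq:spec} produces the correct transition. An idle run serves nobody. When it returns, it hands back newly created unbacked tokens.

Let $i^*$ be the first index with
\begin{equation}\label{eq:istar}
\sum_{i\le i^*}\big(y_i-(1-\delta)\phi_i\big)>\delta z ,
\end{equation}
or $i^*=\infty$ if there is none. An active run that reaches a terminal $i\le i^*$ ends with return $i$. At the date of return $i^*$, every other active run aborts its open descendants and becomes idle. For each $i$ in turn, an idle run that has not yet returned takes return $i$ with the conditional probability that makes \eqref{eq:spec} hold.

We check that these conditional probabilities exist, multiplying all probabilities by $z$.
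\begin{itemize}
\item For $i<i^*$, the failure of \eqref{eq:istar} and $\sum\phi_i\le z$ give $y_1+\dots+y_i\le z$, so $\hat y_i=y_i$. Active runs supply $(1-\delta)\phi_i$. The shortfalls $y_i-(1-\delta)\phi_i$ are nonnegative and sum to at most the idle mass $\delta z$.
\item For $i=i^*$, the mass that has not returned is $z'=z-\sum_{i<i^*}y_i$. It includes the active mass $(1-\delta)\phi_{i^*}$ at this terminal, and the rest of it is now idle. We have $(1-\delta)\phi_{i^*}\le\min\{y_{i^*},z'\}=\hat y_{i^*}\le z'$.
\item For $i>i^*$, all remaining mass is idle, and $\sum_i\hat y_i\le z$.
\end{itemize}

If $i^*<\infty$, then \eqref{eq:exit} and \eqref{eq:istar} give $\delta z<D(\pi)+\delta\sum_{i\le i^*}\phi_i$. The mass that turns from active to idle is at most $z-\sum_{i\le i^*}\phi_i<D(\pi)/\delta$. In every case, therefore,
\begin{equation}\label{eq:idle}
z\Pr[\text{the run is ever idle}]\le\delta z+D(\pi)/\delta .
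\end{equation}

The policy is the run of the root. After observing $\omega_t$, it settles returns from the lowest level upward and then opens calls downward. The transition probabilities on edges dated $t$, the numbers $\phi_i$ and $\hat y_i$ of returns dated $t$, and the test \eqref{eq:istar} for those returns involve only variables dated $t$ or earlier. They are found by a forward pass through the graph. So the policy is online and has the stated running time. It does not use the stakes.

\textbf{Step 3: The net gain of a run.}
Consider a run of $\pi$ whose input is fully backed and which no ancestor aborts. Let $\net(\pi)$ be the value of the requests it really serves, minus the stake of the unbacked tokens it hands back, evaluated at the time of return. The second term is zero if the run never returns. We need three facts.

First, returned labels form a position of $\pi$, so
\begin{equation}\label{eq:lower}
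\net(\pi)\ge-W(\pi).
\end{equation}

Second, if a run of positive level is never idle, then
\begin{equation}\label{eq:super}
\net(\pi)\ge\sum_{\text{children }\pi'\text{ visited}}\net(\pi').
\end{equation}
Here each $\net(\pi')$ is evaluated as if the input of $\pi'$ were backed. Indeed, every unbacked token in the run of $\pi$ first appears in the output of some child, where it is charged its stake. It later causes at most one loss, by being given to a request or by being handed back by $\pi$. Since labels never decrease, that loss is at most the charge.

Third, along a walk from any vertex of $\mathcal G_\pi$, with the transitions at children generated by their runs,
\begin{equation}\label{eq:upper}
\sum_{\text{children }\pi'\text{ visited}}\net(\pi')\le W(\pi).
\end{equation}
To see this, give the position $(t,B)$ the potential
\[
\Phi(t,B)=m_t(B)+\sum_{s=t}^{\max I_\pi}m_s(X_s)\in[0,W(\pi)].
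\]
Suppose that $\pi'=(\pi,t,B,A)$ returns $(t',A')$. Each request it really serves, and each backed token it returns, comes from a different input token or new good, whose stake is at least that value or that returned stake. Hence
\[
\net(\pi')\le m_t(A)+\sum_{s=t}^{t'-1}m_s(X_s)-m_{t'}(A')\le\Phi(t,B)-\Phi(t',B-A+A').
\]
If $\pi'$ never returns, then $\net(\pi')\le W(\pi')\le\Phi(t,B)$ and the walk stops. Summing along the walk gives \eqref{eq:upper}.

\textbf{Step 4: Summing over calls.}
Put $V(\pi)=z(\pi)\,\E\,\net(\pi)$, and $V(\pi)=0$ if $z(\pi)=0$. For a call of level $0$, the truncation removes flow $D(\pi)$ and each reward is at most $W(\pi)$. Thus
\begin{equation}\label{eq:leaf}
V(\pi)\ge\sum_Br_{t_\pi}(A_\pi,B)\,y(\pi,t_\pi+1,B)-W(\pi)D(\pi).
\end{equation}

Now let $\pi$ have positive level. The sums below run over its children with $z(\pi')>0$. By \eqref{eq:deficit}, no other child is reached from a vertex $u$ with $\beta(u)>0$. Take the expectation of \eqref{eq:upper} for the walk from $u$, multiply by $\beta(u)$ and sum over $u$. By \eqref{eq:deficit},
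\begin{equation}\label{eq:missing}
\sum_{\pi'}\big(z(\pi')-\phi(\pi')\big)\,\E\,\net(\pi')\le W(\pi)D(\pi).
\end{equation}

If $z(\pi)>0$, couple the run of $\pi$ with a walk from the initial position that is never interrupted. Let $\Sigma$ be the sum of the net gains of the children on that walk, so that $z(\pi)\,\E\Sigma=\sum_{\pi'}\phi(\pi')\,\E\,\net(\pi')$. If the run is never idle, then $\net(\pi)\ge\Sigma$ by \eqref{eq:super}. Otherwise $\net(\pi)\ge\Sigma-2W(\pi)$ by \eqref{eq:lower} and \eqref{eq:upper}. With \eqref{eq:idle} and \eqref{eq:missing} we obtain
\begin{equation}\label{eq:node}
V(\pi)\ge\sum_{\pi'}V(\pi')-W(\pi)\Big(2\delta z(\pi)+\frac3\delta D(\pi)\Big).
\end{equation}
If $z(\pi)=0$, then $\phi=0$ and \eqref{eq:node} follows from \eqref{eq:missing} alone.

The calls form a tree. Adding \eqref{eq:leaf} and \eqref{eq:node} over it gives $V(\mathrm{root})\ge\Psi(x,\omega)$, and $V(\mathrm{root})$ is the expected earnings of the policy.

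\section{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

\textbf{Step 1: Slopes.}
Let $g(x,\omega)$ be the supergradient of $\Psi(\cdot,\omega)$ obtained by giving $(\cdot)^+$ slope zero at zero. A variable $z(\pi)$ or $y(\pi,t,B)$ occurs at two vertices of the parent's graph and at one vertex of $\mathcal G_\pi$ other than a terminal. Terminals contribute nothing to $D$. The variable also has a linear coefficient of absolute value at most $W(\pi)$. Therefore
\[
|g_e(x,\omega)|\le\Gamma_e(\omega):=\frac{10W_e}{\delta}\le\Gamma:=\frac{10n}\delta .
\]
Choose
\[
\eta=\frac{\delta^2}{10},\qquad \zeta=\frac1{\lceil6n|\mathcal E|\Gamma\rceil},\qquad N=\zeta^{-2},\qquad K=\Big\lceil\frac{\ln(1/\zeta)}{\eta^2}\Big\rceil .
\]

\textbf{Step 2: One coordinate.}
Let $a^1,\dots,a^K\in[-1,1]$ be arbitrary. Put $x^1=\zeta$ and $x^{l+1}=\min\{1,x^l(1+\eta a^l)\}$. We claim that for $v\in\{0,1\}$,
\begin{equation}\label{eq:prod}
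\frac1K\sum_{l=1}^Ka^l(v-x^l)\le2\eta v+\zeta .
\end{equation}
The function $d(x)=x-v-v\ln x$ is nonnegative for $x>0$ and increasing for $x\ge1$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,
\[
d(x^{l+1})-d(x^l)\le\eta a^lx^l-v\ln(1+\eta a^l)\le-\eta a^l(v-x^l)+\eta^2v .
\]
Sum over $l$, use $d(\zeta)\le v\ln(1/\zeta)+\zeta$, and divide by $\eta K\ge1$. This gives \eqref{eq:prod}.

\textbf{Step 3: The random plan.}
For every possible history, imagine $K+1$ independent batches of $N$ continuations drawn by the simulator. They are numbered $0,\dots,K$ and are independent of the true path. Consider a variable $e$ and a history up to its date. Let $\hat\Gamma_e$ be the average of $\Gamma_e$ over batch $0$ of that history, and let $x^1_e=\zeta$.

Given the plan $x^l$, let $\hat g^l_e$ be the average of $g_e(x^l(\omega'),\omega')$ over the paths $\omega'$ in batch $l$ of that history. Let $a^l_e$ be $\hat g^l_e/\hat\Gamma_e$ clipped to $[-1,1]$, or zero if $\hat\Gamma_e=0$. Update $x^l_e$ as in Step 2. Each $x^l$ is a plan and depends only on batches numbered below $l$. Put $\bar x=\frac1K\sum_{l=1}^Kx^l$.

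By concavity,
\[
\E\big[\Psi(x^*,\omega)-\Psi(\bar x,\omega)\big]\le\frac1K\sum_{l,e}\E\big[g_e(x^l,\omega)(x^*_e-x^l_e)\big].
\]
Condition on the true history up to the date of $e$ and on all batches numbered below $l$. This determines $x^*_e-x^l_e$. So $g_e$ may be replaced by its conditional mean $\bar g^l_e$, which is also the conditional mean of $\hat g^l_e$. Let $\bar\Gamma_e$ be the conditional mean of $\Gamma_e$ given the history. Since $|\bar g^l_e|\le\bar\Gamma_e$ and clipping is $1$-Lipschitz,
\[
|\hat\Gamma_ea^l_e-\bar g^l_e|\le|\hat g^l_e-\bar g^l_e|+|\hat\Gamma_e-\bar\Gamma_e| .
\]
Each term on the right has expectation at most $\Gamma/\sqrt N=\Gamma\zeta$. Replace $\bar g^l_e$ by $\hat\Gamma_ea^l_e$ and apply \eqref{eq:prod} with $v=x^*_e$. We obtain
\[
\E\big[\Psi(x^*,\omega)-\Psi(\bar x,\omega)\big]\le2\eta\sum_e\E[\hat\Gamma_ex^*_e]+3|\mathcal E|\Gamma\zeta .
\]
Because $x^*_e$ is a function of the history up to its date, $\E[\hat\Gamma_ex^*_e]=\E[\Gamma_ex^*_e]$. The right side is thus at most $2\delta\,\E\sum_eW_ex^*_e+1/(2n)$. Lemma~\ref{lem:witness} gives the stated inequality.

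\textbf{Step 4: Running time.}
As in \cite{ccg,zj}, draw a batch only when it is first needed, and store it for later use. This does not change the law of $\bar x$. The values dated $t$ on the true path need only $\omega_{1:t}$ and simulated paths.

Let $\tau_l$ be the number of operations needed to evaluate $x^1,\dots,x^l$ along one complete path. For $x^{l+1}$ we also need $x^l$ along $N$ continuations of each of at most $T+1$ prefixes. Hence
\[
\tau_{l+1}\le\big(1+(T+1)N\big)\big(\tau_l+(nN|\mathcal E|)^{O(1)}\big),
\]
and $\tau_K\le(nN|\mathcal E|)^{O(K)}$. All numbers are rational. The supergradients depend on the iterates only through signs, so bit lengths remain polynomial in $n$, $N$ and $K$. Since $K$ and $\log N$ are polynomial in $\log(n|\mathcal E|)$ and $1/\delta$, the time bound follows.

\end{document}
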